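# THE AREA OF NEARLY MINIMAL CUTS IN AN ANISOTROPIC NETWORK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In a Euclidean domain, the max-flow min-cut theorem equates the largest flow value with an infimum of cut capacities. We determine how large the area of a cut may have to be for its capacity to come within $\delta$ of this infimum. For smooth anisotropic capacities between opposite faces of a cube of dimension $n\ge3$, the answer in the worst case is exponential in $1/\delta$.

On a finite graph, directed or not, the theorem of Ford and Fulkerson [7] supplies an exactly minimal cut. In the continuous problem of Iri [10] and Strang [15], the graph is replaced by a bounded Lipschitz domain $\Omega\subset R^n$ with terminals $A,B\subset\partial\Omega$. A flow is a divergence-free field $\sigma$ subject to $\sigma(x)\in\Gamma(x)$. Nozawa [13] proved that the maximal flow value $M(\Gamma)$ equals the infimum of the cut capacities $\psi_\Gamma(\chi_S)$ whenever $\Gamma$ is bounded and continuous and each $\Gamma(x)$ is a compact convex set containing $0$.

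If all the sets $\Gamma(x)$ contain a fixed ball about $0$, the capacity of a cut bounds its area $\operatorname{Per}(S)$. But Nozawa's theorem also covers degenerate sets, such as the segments which describe one-way traffic. He reaches them through $\Gamma_\varepsilon=\Gamma+\overline{B(0,\varepsilon)}$ and a compactness argument, which gives no rate. We shall estimate

$$D_\Gamma(R)=\inf\{\psi_\Gamma(\chi_S)-M(\Gamma);\ S\text{ is a cut},\ \operatorname{Per}(S)\le R\},\qquad E_\Gamma(\varepsilon)=M(\Gamma_\varepsilon)-M(\Gamma).$$

Let $\mathcal C(\omega)$ be the class of capacities spanned by vector fields which are bounded by $1$ together with their derivatives, and whose derivatives have a concave modulus of continuity $\omega$. Our main result, Theorem 5.3, states that for opposite faces of a cube with $n\ge3$ and for large $R$,

$$c\Big(\frac1{\log R}+\omega(R^{-1})\Big)\le\sup_{\Gamma\in\mathcal C(\omega)}D_\Gamma(R)\le\sup_{\Gamma\in\mathcal C(\omega)}E_\Gamma(R^{-1})\le C\Big(\frac1{\log R}+\omega(R^{-1/4})\Big).\tag{1.1}$$

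Thus the exact order is $1/\log R$ when the derivatives are Hölder continuous. Bounds on all higher derivatives do not improve it, and there is a single $C^\infty$ network with $D_\Gamma(R)=(\log R)^{-1+o(1)}$. For $C^1$ fields there is no rate at all, even in the plane. The slow rate is caused by anisotropy, since smooth isotropic capacities satisfy $D_\Gamma(R)=O(R^{-1/2})$ even when they have zeros.

The limitations of [13] found by Nozawa in [14] are duality gaps for unbounded or discontinuous capacities. Our examples satisfy all the hypotheses of [13]. Strang [16] lists directed constraints among the remaining difficulties of the subject. Qualitative approximation and convergence theorems for functionals defined by degenerate vector fields are given in [8] and [12]. We know of no earlier rate, upper or lower, for $D_\Gamma$ or $E_\Gamma$ over general degenerate capacities.

Logarithmic estimates are familiar for transport along one given vector field; see Crippa and De Lellis [4]. Our upper bound borrows from that theory the commutator of DiPerna and Lions [5] and the averaging of mollifiers against $dr/r$. We use the latter in the form given by Huysmans and Said [9]; see also [1], [2]. Here it has to work for all admissible fields at once and up to a Lipschitz boundary. Our first lower bound uses the baker's map, which has been realized by pipes in [3] and by nonsmooth incompressible flows in [6]. Obtaining smoothness by slowing the motion near singularities is an idea of Katok [11]. What we add is a leak of arbitrarily small flux with uniformly bounded derivatives, followed by a mirror image which forces the maximal flow to vanish.

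We collect definitions in §2. In §3 we prove the upper bound for every $n\ge2$, on Lipschitz domains with a mild condition on the terminals. The two terms of the lower bound are obtained in §4 and §5.

## 2. Flows, cuts and classes of capacities

Let $\Omega\subset R^n$, $n\ge2$, be a bounded Lipschitz domain with outer normal $\nu$, and let $A,B$ be disjoint Borel subsets of $\partial\Omega$. We write $H_{n-1}$ for Hausdorff measure, and $\gamma u$ and $\|\nabla u\|_\Omega$ for the trace and total variation of $u\in BV(\Omega)$.

A *capacity* is a Hausdorff continuous mapping $\Gamma$ from $\bar\Omega$ to the compact convex subsets of $R^n$ containing $0$. We put

$$\beta(v,x)=\max_{w\in\Gamma(x)}v\cdot w,\qquad \psi_\Gamma(u)=\int_\Omega\beta(\nabla u/|\nabla u|,\cdot)\,d|\nabla u|.$$

A *flow* is a field $\sigma\in L^\infty(\Omega;R^n)$ such that $\sigma(x)\in\Gamma(x)$ a.e., $\operatorname{div}\sigma=0$, and $\sigma\cdot\nu=0$ on $\partial\Omega-(A\cup B)$. Its value is $\int_A\sigma\cdot\nu\,dH_{n-1}$. A *cut* is a set $S\subset\Omega$ with $\chi_S\in BV(\Omega)$, $\gamma\chi_S=1$ on $A$ and $\gamma\chi_S=0$ on $B$. Its area is $\operatorname{Per}(S)=\|\nabla\chi_S\|_\Omega$.

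The following facts are taken from [13]. Part (1) is the static case of Theorems 5.3, 5.6 and Remark 5.7 there. Part (2) follows from Lemma 2.10, Theorem 2.1 and the density of $C^\infty(\bar\Omega)$ in $W^{1,1}(\Omega)$. Part (3) follows from Theorem 2.3, Lemma 2.6 and Remark 2.11.

**Theorem 2.1.** (1) *The maximal flow value $M(\Gamma)$ exists and equals the infimum of $\psi_\Gamma(\chi_S)$ over all cuts.*

(2) *For $u\in BV(\Omega)$ there are $u_j\in C^\infty(\bar\Omega)$ with $\psi_\Gamma(u_j)\to\psi_\Gamma(u)$, $\|\nabla u_j\|_\Omega\to\|\nabla u\|_\Omega$ and $\gamma u_j\to\gamma u$ in $L^1(\partial\Omega)$.*

(3) *Every flow satisfies $\int_{\partial\Omega}\gamma u\,\sigma\cdot\nu\,dH_{n-1}\le\psi_\Gamma(u)$ for $u\in BV(\Omega)$. If all $\Gamma(x)$ contain a fixed ball about $0$, then also $\pm\sigma\cdot\nu\le\beta(\pm\nu,\cdot)$ a.e. on $\partial\Omega$.*

For $v\in BV(\Omega)$ with $0\le v\le1$ we set

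$$J_\Gamma(v)=\psi_\Gamma(v)+\int_A\beta(\nu,\cdot)(1-\gamma v)\,dH_{n-1}+\int_B\beta(-\nu,\cdot)\,\gamma v\,dH_{n-1}.$$

**Lemma 2.2.** *For $\varepsilon,R>0$ and $v$ as above,*

$$\min(D_\Gamma(1/\varepsilon),1)\le E_\Gamma(\varepsilon)\le D_\Gamma(R)+\varepsilon R,\tag{2.1}$$

$$M(\Gamma_\varepsilon)\le J_{\Gamma_\varepsilon}(v)\le J_\Gamma(v)+\varepsilon\big(\|\nabla v\|_\Omega+H_{n-1}(\partial\Omega)\big).\tag{2.2}$$

Proof. Passing from $\Gamma$ to $\Gamma_\varepsilon$ adds $\varepsilon$ to $\beta$ on unit vectors. Hence Theorem 2.1 (1) gives

$$E_\Gamma(\varepsilon)=\inf_S\big(\psi_\Gamma(\chi_S)-M(\Gamma)+\varepsilon\operatorname{Per}(S)\big).$$

Since $\psi_\Gamma(\chi_S)\ge M(\Gamma)$, this implies (2.1). The value of a flow $\sigma$ for $\Gamma_\varepsilon$ equals

$$\int_{\partial\Omega}\gamma v\,\sigma\cdot\nu\,dH_{n-1}+\int_A(1-\gamma v)\,\sigma\cdot\nu\,dH_{n-1}-\int_B\gamma v\,\sigma\cdot\nu\,dH_{n-1},$$

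so (2.2) follows from Theorem 2.1 (3). ∎

A *modulus* is a continuous nondecreasing concave function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. We write $\Gamma\in\mathcal C(\omega)$ if $\Gamma(x)$ is the closed convex hull of $\{b(x);\ b\in\mathcal B\}$, where $\mathcal B$ is a family of $C^1$ vector fields on $R^n$, possibly infinite, which contains $0$ and satisfies

$$|b|\le1,\qquad|Db|\le1,\qquad|Db(x)-Db(y)|\le\omega(|x-y|)\qquad(b\in\mathcal B).\tag{2.3}$$

After multiplication by a constant, this includes convex hulls of $0$ and finitely many smooth fields, and images of the unit ball under smooth matrices of any rank. We denote by $[b,b']$ the mapping whose value at $x$ is the segment from $b(x)$ to $b'(x)$.

Finally put $g=(\chi_A-\chi_B)\nu$. We call the terminals *regular* if there are $C>0$ and $0<\alpha\le1$ such that for each $L\ge1$ some $L$-Lipschitz mapping $g_L:R^n\to R^n$ satisfies

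$$\int_{\partial\Omega}|g-g_L|\,dH_{n-1}\le CL^{-\alpha}.\tag{2.4}$$

Suppose, for instance, that $\partial\Omega$ consists of finitely many pieces on each of which $g$ is Lipschitz, and that the boundary points within distance $r$ of two different pieces have measure $O(r)$. Cutting $g$ off near these points gives (2.4) with $\alpha=1$. In particular, opposite faces of a cube are regular.

## 3. Approximation theorem

In this section the terminals are regular and $\Gamma\in\mathcal C(\omega)$. All constants, including those in $O(\cdot)$, depend only on $\Omega,A,B$. Functions on $\Omega$ are extended by $0$ in convolutions, and $\tau_r(z)=r^{-n}\tau(z/r)$.

By the cone property we can choose finitely many nonnegative $\varphi_k\in C_0^\infty(R^n)$ with $\sum_k\varphi_k=1$ on $\bar\Omega$, nonnegative $\eta_k\in C_0^\infty(B(0,1))$ of integral $1$, and $0<r_0<1$, such that

$$x-rz\in\Omega\qquad\text{for }x\in\bar\Omega\cap\operatorname{supp}\varphi_k,\ z\in\operatorname{supp}\eta_k,\ 0<r\le r_0.\tag{3.1}$$

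For $0<\rho\le r_0$ and $N=\log(1/\rho)$ we set

$$K_k=\frac1N\int_{\rho^2}^{\rho}(\eta_k)_r\,\frac{dr}r,\qquad K(x,y)=\sum_k\varphi_k(x)K_k(x-y),\qquad m(y)=\int_\Omega K(x,y)\,dx.$$

Each $K_k$ is a smooth probability density supported in $B(0,\rho)$. By (3.1), $m\in C_0^\infty(\Omega)$. Replacing $\varphi_k(x)$ by $\varphi_k(y)$, we see that $m\le1+O(\rho)$, and that $m=1+O(\rho)$ at the points of $\Omega$ farther than $\rho$ from $\partial\Omega$. The remaining points have volume $O(\rho)$. Hence

$$0\le m\le1+C_1\rho,\qquad\int_\Omega|1-m|\,dy\le C\rho.\tag{3.2}$$

Let $\mathcal T$ be the finite set of functions $\partial_i(z_j\eta_k)$ and $\eta_k-\eta_1$. We define

$$W^\tau_\rho u=\int_{\rho^2}^\rho\tau_r*u\,\frac{dr}r,\qquad\Theta_\rho(u)=\sum_{\tau\in\mathcal T}\|W_\rho^\tau u\|_{L^2(R^n)}.$$

**Lemma 3.1.** *For $u\in L^2(R^n)$ we have $\Theta_\rho(u)\le C\|u\|_{L^2}$, and $\Theta_\rho(u)\to0$ as $\rho\to0$.*

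Proof. Every $\tau\in\mathcal T$ has integral $0$, so $|\hat\tau(\xi)|\le C\min(|\xi|,|\xi|^{-1})$. The Fourier multiplier $\int_{\rho^2}^\rho\hat\tau(r\xi)\,dr/r$ is therefore uniformly bounded and tends to $0$ for each $\xi$. Both assertions follow from Plancherel's theorem and dominated convergence. ∎

Now let $u$ be the characteristic function of a cut, and let $\mu=\beta(\nabla u/|\nabla u|,\cdot)|\nabla u|$. This is a nonnegative measure of mass $\psi_\Gamma(u)$, and $w\cdot\nabla u\le\mu$ for every continuous field $w$ with $w(x)\in\Gamma(x)$. We set

$$v(x)=\int_\Omega K(x,y)u(y)\,dy.$$

Then $v\in C^\infty(\bar\Omega)$, $0\le v\le1$ and $|\nabla v|\le C\rho^{-2}$.

**Lemma 3.2.** $\displaystyle\psi_\Gamma(v)\le\int_\Omega m\,d\mu+C\big(N^{-1}\Theta_\rho(u)+\omega(\rho)\big)$.

Proof. Let $b\in\mathcal B$, $x\in\Omega\cap\operatorname{supp}\varphi_k$, $\eta=\eta_k$ and $r\le\rho$. By (3.1), the function $\eta_r(x-\cdot)$ has compact support in $\Omega$. We write $b(x)=b(y)+(b(x)-b(y))$ and integrate the second part by parts:

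$$\begin{aligned}b(x)\cdot\nabla(\eta_r*u)(x)={}&\int\eta_r(x-y)\,b(y)\cdot d\nabla u(y)\\&+\int u(y)\big\{\nabla\eta_r(x-y)\cdot(b(x)-b(y))+\eta_r(x-y)\operatorname{div}b(y)\big\}\,dy.\end{aligned}$$

The first integral is at most $\int\eta_r(x-y)\,d\mu(y)$. In the second we replace $b(x)-b(y)$ by $Db(x)(x-y)$ and $\operatorname{div}b(y)$ by $\operatorname{div}b(x)$. By (2.3), it then equals

$$\sum_{i,j}\partial_jb_i(x)\,\big((\partial_i(z_j\eta))_r*u\big)(x)+O(\omega(r)).$$

We average over $r$, multiply by $\varphi_k(x)$ and sum over $k$. Since $\sum_k\nabla\varphi_k=0$ on $\Omega$, the remaining part of $\nabla v$ is

$$\sum_k(K_k*u)\nabla\varphi_k=\frac1N\sum_k(W_\rho^{\eta_k-\eta_1}u)\nabla\varphi_k.$$

Consequently, for every $x\in\Omega$,

$$b(x)\cdot\nabla v(x)\le\int K(x,y)\,d\mu(y)+\frac CN\sum_{\tau\in\mathcal T}|W^\tau_\rho u(x)|+C\omega(\rho).$$

The right side does not depend on $b$, so it also bounds $\beta(\nabla v(x),x)$. Integration over $\Omega$ proves the lemma. ∎

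The part $(1-m)\mu$ of the capacity has not been used. It will pay for the boundary terms of $J_\Gamma(v)$. Put $f=\beta(\nu,\cdot)\chi_A-\beta(-\nu,\cdot)\chi_B$.

**Lemma 3.3.** *For $L\ge1$ there is a $C^1$ field $w$ on $R^n$ with $w(x)\in\Gamma(x)$ on $\bar\Omega$, $|Dw|\le CL^2$ and $\int_{\partial\Omega}|f-w\cdot\nu|\,dH_{n-1}\le CL^{-\alpha}$.*

Proof. Take a smooth partition of unity $\{\zeta_i\}$ on $R^n$ with $\operatorname{supp}\zeta_i\subset B(x_i,L^{-2})$ and $\sum_i|\nabla\zeta_i|\le CL^2$. Let $v_i=g_L(x_i)$. If $|v_i|\le1/2$, put $b^i=0$. Otherwise choose $b^i\in\mathcal B$ with $b^i(x_i)\cdot v_i\ge\beta(v_i,x_i)-L^{-2}$. We claim that, a.e. on $\partial\Omega\cap\operatorname{supp}\zeta_i$,

$$|f-b^i\cdot\nu|\le2|g-v_i|+3L^{-2}.$$

On $A\cup B$ the left side is $\beta(g,\cdot)-b^i\cdot g$. The claim then follows from (2.3) if $|v_i|>1/2$, and from $|g-v_i|\ge1/2$ if $|v_i|\le1/2$. Outside $A\cup B$ we have $f=0$, $g=0$ and $|b^i|\le2|v_i|$, so it holds there too.

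Since $|g-v_i|\le|g-g_L|+L^{-1}$ on $\operatorname{supp}\zeta_i$, the field $w=\sum_i\zeta_ib^i$ has the required properties by (2.4). ∎

**Lemma 3.4.** $\displaystyle J_\Gamma(v)-\psi_\Gamma(v)\le\int_\Omega(1+C_1\rho-m)\,d\mu+C\rho^{\alpha/4}$.

Proof. Take $w$ from Lemma 3.3 with $L=\rho^{-1/4}$. The left side equals

$$\int_{\partial\Omega}f\,(\gamma u-v)\,dH_{n-1}=\int_{\partial\Omega}(\gamma u-v)\,w\cdot\nu\,dH_{n-1}+O(\rho^{\alpha/4}).\tag{3.3}$$

By the divergence theorem,

$$\int_{\partial\Omega}K(x,y)\nu(x)\,dH_{n-1}(x)=-\nabla m(y)+e(y),\qquad e(y)=\sum_k\int_\Omega K_k(x-y)\nabla\varphi_k(x)\,dx.$$

The function $e$ is bounded by a constant. It is $O(\rho)$ at the points of $\Omega$ farther than $\rho$ from $\partial\Omega$, because $\sum_k\nabla\varphi_k=0$. Thus $\|e\|_{L^1(\Omega)}\le C\rho$. We insert the definition of $v$ and replace $w(x)$ by $w(y)$, at a cost $O(\rho L^2)$. This gives

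$$\int_{\partial\Omega}v\,w\cdot\nu\,dH_{n-1}=-\int_\Omega u\,w\cdot\nabla m\,dy+O(\rho^{1/2}).$$

On the other hand, Green's formula for $u$ and $(1-m)w$, together with (3.2), gives

$$\int_{\partial\Omega}\gamma u\,w\cdot\nu\,dH_{n-1}=\int_\Omega(1-m)\,w\cdot d\nabla u-\int_\Omega u\,w\cdot\nabla m\,dy+O(\rho^{1/2}).$$

Green's formula also shows that $\int_\Omega w\cdot d\nabla u=O(L^2)$. Therefore

$$\int_{\partial\Omega}(\gamma u-v)\,w\cdot\nu\,dH_{n-1}=\int_\Omega(1+C_1\rho-m)\,w\cdot d\nabla u+O(\rho^{1/2}).$$

Here $1+C_1\rho-m\ge0$ and $w\cdot\nabla u\le\mu$, so the lemma follows from (3.3). ∎

**Theorem 3.5.** *Assume that the terminals are regular. There are $C,\varepsilon_0>0$, depending only on $\Omega,A,B$, such that*

$$E_\Gamma(\varepsilon)\le C\Big(\frac1{\log(1/\varepsilon)}+\omega(\varepsilon^{1/4})\Big)\qquad\text{for }\Gamma\in\mathcal C(\omega),\ 0<\varepsilon<\varepsilon_0.$$

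*Moreover $D_\Gamma(R)\le E_\Gamma(1/R)$ for $R\ge R_0(\Omega,A,B,\omega)$. If $\omega(r)\log(1/r)\to0$ as $r\to0$, then $E_\Gamma(1/R)$ and $D_\Gamma(R)$ are $o(1/\log R)$ for each fixed $\Gamma\in\mathcal C(\omega)$.*

Proof. Take $\rho=\varepsilon^{1/4}$. By (2.2) and Lemmas 3.2 and 3.4, the characteristic function $u$ of any cut satisfies

$$M(\Gamma_\varepsilon)\le(1+C_1\rho)\psi_\Gamma(u)+C\big(N^{-1}\Theta_\rho(u)+\omega(\rho)+\rho^{\alpha/4}\big).$$

Choose such functions $u_j$ with $\psi_\Gamma(u_j)\to M(\Gamma)$, converging weakly in $L^2(\Omega)$ to some $u_\infty$ with $0\le u_\infty\le1$. For fixed $\rho$, the operator $W_\rho^\tau$ is convolution with a test function, so $\Theta_\rho(u_j)\to\Theta_\rho(u_\infty)$. Since $M(\Gamma)\le H_{n-1}(\partial\Omega)$, we obtain

$$E_\Gamma(\varepsilon)\le C\big(N^{-1}\Theta_\rho(u_\infty)+\omega(\rho)+\rho^{\alpha/4}\big).$$

Lemma 3.1 yields both assertions about $E_\Gamma$. Those about $D_\Gamma$ follow from (2.1) as soon as $E_\Gamma(1/R)<1$. ∎

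REMARK 3.6. Let $\Gamma(x)=\overline{B(0,c(x))}$, where $c\ge0$ has bounded second derivatives on $R^n$. Then $|\nabla c|\le C_2\sqrt c$ with a constant $C_2$ depending on $c$. For a cut $S$ and $v=\chi_S\,c/(c+\varepsilon)$ we have

$$J_{\Gamma_\varepsilon}(v)\le\psi_\Gamma(\chi_S)+\int_\Omega\frac{\varepsilon|\nabla c|}{c+\varepsilon}\,dx+\varepsilon H_{n-1}(A).$$

The integrand is at most $C_2\sqrt\varepsilon$. By Lemma 2.2, $E_\Gamma(1/R)$ and $D_\Gamma(R)$ are at most a constant times $R^{-1/2}$ for large $R$.

## 4. The first lower bound

From now on $\Omega=(-1,1)^n$, and $A$, $B$ are the faces $x_1=1$, $x_1=-1$. In this section $n\ge3$ and $0<\delta\le1/8$. We describe the construction for $n=3$, with coordinates $(t,x,y)$. For $n>3$ the fields are taken independent of the other variables, with zero components in those directions.

A stream of flux $\delta$ will enter a loop of flux $1$ and stay there for about $1/\delta$ turns. Each turn halves one transverse distance. A mirror image of the loop then restores the stream.

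We transport a field $V$ by an orientation-preserving diffeomorphism $\Psi$ according to the rule $V\mapsto(D\Psi\,V/\det D\Psi)\circ\Psi^{-1}$. This preserves oriented orbits, fluxes through surfaces, and the condition $\operatorname{div}V=0$.

Fix $\theta\in C^\infty(R)$ with $\theta=0$ on $(-\infty,-1]$, $\theta=1$ on $[1,\infty)$ and $\theta'>0$ on $(-1,1)$. A *pipe of weight $a$* is the box $[0,1]\times[-2,2]^2$ with the field $a\theta'(x)\theta'(y)e_1$. A point of it with $|x|,|y|<1$ has the *label* $(p,q)=(\theta(x),\theta(y))\in(0,1)^2$. Labels are constant along the pipe, and the flux through a cross-section is $a\,dp\,dq$.

We also use two *junctions*. Each is the box $[-2,2]\times[-8,8]^2$ with a divergence-free field $\nabla P\times\nabla Q$. For the first junction,

$$P=(1-\theta(t))\big(\delta\theta(x+5)+\theta(x-5)\big)+\theta(t)\big(\tfrac12\theta(x+5)+\tfrac12\theta(x)+\delta\theta(x-5)\big),\qquad Q=\theta(y).$$

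For the second,

$$P=\theta(x),\qquad Q=(1-\theta(t))\big(\tfrac12\theta(y+5)+\tfrac12\theta(y-5)\big)+\theta(t)\theta(y).$$

Both fields vanish near the four sides parallel to the $t$-axis. Near $t=-2$ and $t=2$ they are sums of translated pipe fields. We call the corresponding disjoint squares of side $4$ the inlets and the outlets.

Place small disjoint copies of the junctions inside $(-1,0)\times(-1,1)^2$, and connect them by five disjoint pipes:

| Pipe | Weight | From | To |
|---|---|---|---|
| $\Pi_0$ | $\delta$ | the face $B$ | first junction, inlet at $x=-5$ |
| $\Pi_1$ | $1/2$ | first junction, outlet at $x=-5$ | second junction, inlet at $y=-5$ |
| $\Pi_2$ | $1/2$ | first junction, outlet at $x=0$ | second junction, inlet at $y=5$ |
| $\Pi_3$ | $1$ | second junction, outlet | first junction, inlet at $x=5$ |
| $\Pi_4$ | $\delta$ | first junction, outlet at $x=5$ | the plane $t=0$ |

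The pipes meet the junctions and the boundary of the half cube only in their end squares. Near each end, the chart of a pipe continues the chart of the junction, up to a translation and a positive rescaling of $t$. At the planes $t=-1$ and $t=0$ it continues, in the same sense, the chart $(t,x,y)\mapsto(t,x/4,y/4)$.

Such embeddings exist. Narrow each end square within a thin collar, join the resulting small squares by five disjoint smooth arcs, and thicken the arcs. The arcs can be chosen disjoint because the remaining region is connected and three-dimensional. The frames at their two ends can be matched because $GL^+(2,R)$ is connected. We fix all these embeddings independently of $\delta$.

The transported fields, extended by $0$, form a smooth divergence-free field $V_\delta$ on the half cube. We extend it to $t>0$ by

$$V_\delta(t,x,y)=(V_\delta^1,-V_\delta^2,-V_\delta^3)(-t,x,y).$$

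For some $0<t_0<1/2$ independent of $\delta$,

$$V_\delta=16\,\delta\,\theta'(4x)\theta'(4y)e_1\qquad\text{if }|t|<t_0\text{ or }|t|>1-t_0.\tag{4.1}$$

In these slabs the label is $(\theta(4x),\theta(4y))$. We use (4.1) also for $|t|\ge1$, and put $V_\delta=0$ at all other points outside the cube. Then $V_\delta$ is smooth and divergence-free on $R^3$, and it is affine in $\delta$. The mirror image of an orbit, traversed backwards, is an orbit.

**Lemma 4.1.** *There are an open set $G_0\subset(0,1)$ of full measure and a locally constant integer-valued function $k$ on $G_0$ with the following properties. For $p\in G_0$ and $0<q<1$, the orbit starting on $B$ with label $(p,q)$ reaches $\Pi_4$ with a label of the form*

$$\Phi(p,q)=\big(F_1(p),\,F_2(p)+2^{-k(p)}q\big).$$

*The mapping $\Phi$ is injective and preserves area. The set $G=\{p\in G_0;\ k(p)>1/(4\delta)\}$ has measure at least $1/2$.*

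Proof. In the first junction the field is $\theta'(y)(P_x,-P_t,0)$. The critical values of $P(t,x)$ lie in $\{0,\delta,1/2,1,1+\delta\}$. Any other level set in $(0,1+\delta)$ is a compact regular curve with exactly two boundary points, one on $t=-2$ and one on $t=2$. Hence an orbit entering on such a level crosses the junction, keeping $P$ and $q$ constant.

An orbit entering from $\Pi_0$ has $P=\delta p$, and one entering from $\Pi_3$ has $P=\delta+p$. It leaves through $\Pi_1$, $\Pi_2$ or $\Pi_4$ according as $P<1/2$, $1/2<P<1$ or $P>1$. Its new first label is respectively $2P$, $2P-1$ or $(P-1)/\delta$. By the same argument, the second junction keeps $p$, and replaces $q$ by $q/2$ for orbits from $\Pi_1$ and by $(1+q)/2$ for orbits from $\Pi_2$.

The values of $P$ at the successive visits to the first junction are therefore

$$P_0=\delta p,\qquad P_{j+1}=\delta+\{2P_j\},$$

where braces denote the fractional part. This continues until the first index $j=k(p)$ with $P_j>1$. By induction,

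$$P_j+\delta\equiv2^j\delta(1+p)\pmod 1.$$

In particular, only countably many $p$ lead to a critical value. For all other $p$, the index $k(p)$ is the first return time of $\delta(1+p)$ to the interval $I=(\delta,2\delta)$ under doubling modulo $1$. It is finite a.e. by Poincaré's recurrence theorem. Let $G_0$ be the set of those $p$ which exit without meeting a critical value. The itinerary is locally constant on $G_0$, so $G_0$ is open.

The itinerary does not depend on $q$, and it passes $k(p)$ times through the second junction. This gives the form of $\Phi$. Distinct orbits do not meet, and $\Pi_0$ and $\Pi_4$ have the same weight, so $\Phi$ is injective and preserves area.

Let $j\ge1$. The interval $2^jI$ has length $2^j\delta$, and it can meet $i+I$ for an integer $i$ only if $1\le i<2^{j+1}\delta$. Hence the set $\{k=j\}$ has measure at most $2^{j+1}\delta\cdot\delta/(2^j\delta)=2\delta$. Summation over $j\le1/(4\delta)$ proves the last assertion. ∎

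By symmetry, each orbit in Lemma 4.1 ends on $A$ with its original label. Let $O$ be the union of these orbits in $\Omega$. On this open set we use the coordinates $(s,p,q)$, where $(p,q)$ is the initial label and $s$ is the time along $V_\delta$. Then $V_\delta=\partial/\partial s$, and the volume element is $\delta\,ds\,dp\,dq$.

Next we close each orbit at one of its ends. Choose smooth functions $\zeta,\xi$ with values in $[0,1]$ such that $\zeta=1$ on $(-\infty,-1+t_0/2]$, $\zeta=0$ on $[-1+t_0,\infty)$, $\xi=0$ on $[0,1/4]$ and $\xi=1$ on $[1/2,1]$. We set

$$\kappa=1-\zeta(t)\,\xi(\theta(4y))-\zeta(-t)\,\xi(1-\theta(4y)),\qquad b_\delta=\kappa V_\delta.$$

The field $b_\delta$ is affine in $\delta$, so each of its derivatives is bounded uniformly in $\delta$.

**Lemma 4.2.** *If $\operatorname{div}\sigma=0$ and $\sigma\in[-b_\delta,b_\delta]$ a.e. in $\Omega$, then $\sigma=0$ a.e. on $\{t>1-t_0\}$.*

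Proof. On $O$ we have $\sigma=\lambda V_\delta$ with $|\lambda|\le\kappa$, and $\operatorname{div}\sigma=0$ reads $\partial\lambda/\partial s=0$. Every orbit in $O$ contains an arc on which $\kappa=0$. This arc is near $B$ if $q\ge1/2$ and near $A$ if $q\le1/2$. Hence $\lambda=0$ a.e. on $O$. By (4.1), $O$ contains almost every point of $\{t>1-t_0\}$ at which $V_\delta\ne0$. ∎

**Lemma 4.3.** *There is $C_0$ independent of $\delta$ such that every $u\in BV(\Omega)$ with $\gamma u=1$ on $A$ and $\gamma u=0$ on $B$ satisfies*

$$\psi_{[0,b_\delta]}(u)\ge\delta\Big(\frac18-C_0\,2^{-1/(4\delta)}\|\nabla u\|_\Omega\Big).$$

Proof. First let $n=3$ and let $u\in C^\infty(\bar\Omega)$ be arbitrary. Then $\psi_{[0,b_\delta]}(u)=\int_\Omega(b_\delta\cdot\nabla u)^+$. Fix $t\in(-t_0,t_0)$. Let $u_B$, $U_t$, $u_A$ be the restrictions of $u$ to $B$, to the section at $t$, and to $A$, written as functions of the labels there. Let $e(p,q)$ be the integral of $(b_\delta\cdot\nabla u)^+\,ds$ along the orbit with initial label $(p,q)$. Then

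$$\delta\iint e\,dp\,dq\le\psi_{[0,b_\delta]}(u).$$

Take $p\in G$, $0<q<1/4$ and $q'=q+3/4$. We have $\kappa=1$ on the orbit $(p,q)$ from $B$ to the section, and on the orbit $(p,q')$ from the section to $A$. Therefore

$$u_A(p,q')-u_B(p,q)\le e(p,q)+e(p,q')+\big|U_t(\Phi(p,q'))-U_t(\Phi(p,q))\big|.$$

By Lemma 4.1, the last term is at most $2^{-1/(4\delta)}\int_0^1|\partial_2U_t|(\Phi(p,z))\,dz$. Since $\Phi$ is injective and preserves area,

$$\int_G\int_0^1|\partial_2U_t|\circ\Phi\,dz\,dp\le\iint_{(0,1)^2}|\partial_2U_t|\le4\max\theta'\iint_{(-1,1)^2}|\partial_yu(t,x,y)|\,dx\,dy.$$

We integrate over $p$ and $q$ and average over $t$. With $C_0=\max\theta'/(2t_0)$, we obtain

$$\int_G\int_0^{1/4}\big(u_A(p,q+\tfrac34)-u_B(p,q)\big)\,dq\,dp\le\delta^{-1}\psi_{[0,b_\delta]}(u)+C_0\,2^{-1/(4\delta)}\|\nabla u\|_\Omega.$$

If $n>3$, we also integrate over the other variables. The measure $dp\,dq$ has bounded density on $A$ and $B$, so the inequality extends to $BV(\Omega)$ by Theorem 2.1 (2). For the given traces its left side is at least $1/8$. ∎

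**Theorem 4.4.** *Let $n\ge3$.*

(1) *Let $R$ be sufficiently large and $\delta=\log2/(8\log R)$. Then both $\Gamma=[0,b_\delta]$ and $\Gamma=[-b_\delta,b_\delta]$ satisfy*

$$M(\Gamma)=0,\qquad D_\Gamma(R)\ge\frac1{200\log R}.$$

(2) *Let $h$ be a positive function with $h(R)\to0$ as $R\to\infty$. There is a $C^\infty$ field $b$ such that both $\Gamma=[0,b]$ and $\Gamma=[-b,b]$ satisfy $M(\Gamma)=0$,*

$$D_\Gamma(R)=(\log R)^{-1+o(1)}\qquad\text{as }R\to\infty,$$

*and $D_\Gamma(R)\ge h(R)/\log R$ for arbitrarily large $R$.*

Proof. (1) Lemma 4.2 gives $M(\Gamma)=0$. Since $2^{-1/(4\delta)}=R^{-2}$, Lemma 4.3 gives $D_\Gamma(R)\ge\delta/16\ge1/(200\log R)$ for $R\ge16C_0$.

(2) For $j\ge2$ let $\Psi_j$ be the increasing affine change of the variable $x$ which maps $(-1,1)$ onto $(2^{-j},2^{-j+1})$, the other variables being fixed. Let $0<\delta_j\le2^{-j^3}$, let $b^j$ be the transport of $b_{\delta_j}$ by $\Psi_j$, and put

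$$b=\sum_{j\ge2}2^{-j^2}b^j,\qquad R_j=2^{1/(8\delta_j)}.$$

The summands have disjoint supports, and $\|b^j\|_{C^l}\le C_l\,2^{(j+1)(l+1)}$ for every $l$. Thus $b$ is smooth with bounded derivatives, however the $\delta_j$ are chosen. Lemma 4.2, applied in each slab, gives $M(\Gamma)=0$.

For a cut $S$ we apply Lemma 4.3 to $\chi_S\circ\Psi_j$, whose total variation is at most $2^{j+1}\operatorname{Per}(S)$. A change of variables yields

$$\psi_\Gamma(\chi_S)\ge2^{-j^2}\psi_{[0,b_{\delta_j}]}(\chi_S\circ\Psi_j)\ge2^{-j^2}\delta_j\Big(\frac18-C_0\,2^{j+1}R_j^{-2}\operatorname{Per}(S)\Big).$$

Hence, for large $j$,

$$D_\Gamma(R_j)\ge2^{-j^2-4}\delta_j\ge\frac{2^{-j^2}}{200\log R_j}.$$

For odd $j$ we take $\delta_j$ so small that $h(R_j)\le2^{-j^2}/200$. This gives the last assertion. For even $j$ we take $\delta_j=2^{-j^3}$. If $j$ is even and large and $R_{j-2}\le R\le R_j$, then

$$D_\Gamma(R)\ge2^{-j^3-j^2-4},\qquad\log R\ge2^{(j-2)^3-4}.$$

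Thus $D_\Gamma(R)\ge(\log R)^{-1-o(1)}$. The opposite bound follows from Theorem 3.5, applied to a small multiple of $\Gamma$. ∎

REMARK 4.5. Part (2) shows that $o(1/\log R)$ in Theorem 3.5 cannot be replaced by any definite smaller order. These networks have no minimal cut, and relaxing the boundary conditions does not help. Indeed, $J_\Gamma(v)=0$ for some $v\in BV(\Omega)$ would give $E_\Gamma(\varepsilon)=O(\varepsilon)$ by (2.2), contrary to (2.1).

REMARK 4.6. Lemma 4.3 is not restricted to characteristic functions. Suppose that a discretization of mesh size $d$ produces functions $u$ with the prescribed traces and with total variation bounded by a fixed power of $1/d$. Then the largest error $\psi_\Gamma(u)-M(\Gamma)$ over the uniformly smooth family $[0,b_\delta]$ is at least $c/\log(1/d)$ for small $d$.

## 5. The second lower bound

Here $n\ge2$. We consider

$$\Gamma=[0,b],\qquad b(x)=e_1+f(x_2)e_2,$$

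where $f\in C^1(R)$ and $f(\pm1)=0$. Small oscillations of $f$ create many narrow bottlenecks, which a cut of small area cannot exploit.

**Lemma 5.1.** *Let $I=[y_0,y_0+2\pi mr]\subset[-1,1]$, where $m$ is a positive integer and $r>0$. Assume that*

$$f(y)=ar\big(1-\cos((y-y_0)/r)\big)\qquad\text{on }I,\tag{5.1}$$

*where $0<a\le1/2$. Then $D_\Gamma(R)\ge a|I|/(2\pi)$ for $R\le m/2$.*

Proof. Let $Y(t,y)$ solve $\partial_tY=f(Y)$ with $Y(-1,y)=y$. The substitution $x_1=t$, $x_2=Y(t,y)$ is a $C^1$ diffeomorphism of $\bar\Omega$. It shows that $\lambda b$, with $0\le\lambda\le1$, is a flow exactly when $\lambda\,\partial_yY$ does not depend on $t$. Hence a maximal flow is given by

$$\lambda\,\partial_yY=\ell(y):=\min_{|t|\le1}\partial_yY(t,y),$$

and $M(\Gamma)=2^{n-2}\int_{-1}^1\ell\,dy$.

Let $[y_1,y_2]$ be one of the $m$ consecutive periods in $I$. Its endpoints are zeros of $f$. Put $y_*=y_1+\pi r/2$. The phase $\phi=(Y(t,y_*)-y_1)/r$ satisfies $\phi'=a(1-\cos\phi)$, so it increases by at most $4a\le2$. It therefore stays in $[\pi/2,3\pi/2]$, where $\phi'\ge a$. Thus $Y(1,y_*)\ge y_*+2ar$, and

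$$\int_{y_1}^{y_2}\ell\,dy\le\int_{y_1}^{y_*}dy+\int_{y_*}^{y_2}\partial_yY(1,y)\,dy\le y_2-y_1-2ar.$$

Summing over the periods, we get $\int_I\ell\,dy\le|I|-2mar$.

The band $\{x_2\in I\}$ is a union of orbits. Replace the maximal flow by $e_1$ in this band. Since $|f|\le2ar$ on $I$, the result is a flow for $\Gamma_{2ar}$. Hence $E_\Gamma(2ar)\ge2mar$. By (2.1),

$$D_\Gamma(R)\ge2ar(m-R)\ge mar=a|I|/(2\pi).\qquad∎$$

**Theorem 5.2.** *Let $n\ge2$.*

(1) *For every modulus $\omega$ and all sufficiently large $R$, there is $\Gamma\in\mathcal C(\omega)$ with $D_\Gamma(R)\ge\omega(1/R)/(12\pi^2)$.*

(2) *For every positive function $h$ with $h(R)\to0$ as $R\to\infty$, there is a nowhere vanishing $C^1$ field $b$ such that $D_{[0,b]}(R)\ge h(R)$ for all sufficiently large $R$.*

Proof. (1) Take $I=[-1,1]$, $m=\lceil2R\rceil$, $r=1/(\pi m)$ and $a=\omega(r)/2$, and define $f$ by (5.1) on the whole line. By concavity,

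$$|f'(y)-f'(y')|\le\omega(r)\min(1,|y-y'|/r)\le\omega(|y-y'|).$$

Thus $\Gamma=[0,b/2]$ belongs to $\mathcal C(\omega)$ for large $R$. Halving the capacity halves $D_\Gamma$, so Lemma 5.1 gives $D_\Gamma(R)\ge\omega(r)/(4\pi)$. Finally $r\ge1/(3\pi R)$, whence $\omega(r)\ge\omega(1/R)/(3\pi)$.

(2) Choose integers $0<m_1<m_2<\cdots$ such that $h(R)\le4^{-j-1}/(2\pi)$ for $R\ge m_j/2$. On $I_j=[2^{-j},2^{-j+1}]$ define $f$ by (5.1) with $a=2^{-j}$ and $m=m_j$, and put $f=0$ elsewhere. Both $f$ and $f'$ vanish at the ends of $I_j$, and $|f'|\le2^{-j}$ on $I_j$. Hence $f\in C^1(R)$. For $m_j/2\le R\le m_{j+1}/2$, Lemma 5.1 applied to $I_{j+1}$ gives

$$D_{[0,b]}(R)\ge4^{-j-1}/(2\pi)\ge h(R).\qquad∎$$

We can now combine the three estimates.

**Theorem 5.3.** *Let $n\ge3$, let $A,B$ be opposite faces of the cube $\Omega$, and let $\omega$ be a modulus. There are positive constants $c,C,R_0$, depending only on $n$ and $\omega$, such that* (1.1) *holds for $R\ge R_0$. In particular, both suprema in* (1.1) *have the exact order $1/\log R$ if and only if $\omega(r)=O(1/\log(1/r))$ as $r\to0$.*

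Proof. The second and third inequalities are Theorem 3.5. We have $\omega(r)\ge\omega(1)\min(r,1)$, and the fields $b_\delta$ are bounded in $C^2(R^n)$. Hence there is $c_0>0$ with $[0,c_0b_\delta]\in\mathcal C(\omega)$ for all $\delta$. The first inequality now follows from Theorem 4.4 (1) and Theorem 5.2 (1). The last assertion is immediate from (1.1). ∎

For such a modulus, therefore, every network of the class has a cut of area at most $e^{C/\delta}$ whose capacity is within $\delta$ of the maximal flow value, provided $\delta$ is small. For some network of the class, every such cut has area at least $e^{c/\delta}$.

REMARK 5.4. The problem treated here is the static case of [13; Theorem 5.6], so the lower bounds apply to that theorem. We have not proved upper bounds for its time-dependent form or for the problem of Strang's type in [13; §4]. The construction of §4 needs three dimensions, and the best rate for smooth capacities in the plane remains open.
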